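# Client Overlap Determines the Communication Cost of Federated Learning with Vertical and Horizontal Data Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a model can be trained with a given number of bits in a two-tier network, where the features are divided among silos and each silo divides its samples among its own clients. For well-conditioned generalized linear models and a fixed number of silos, we determine the minimax excess risk up to logarithmic factors, for every bit budget and every assignment of samples to clients. The lower bound holds for all interactive protocols with unlimited local computation. The rate is set by the largest number of samples held jointly by a group of clients to whom the model can be sent within the budget. For least squares, such groups need to span only pairs of silos. For every non-quadratic loss, they must span all silos. As one consequence, a Gaussian regression problem in dimension $d$ that costs $\tilde O(d)$ bits under either partition alone can cost $\tilde\Theta(d^2)$ bits under both.

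## 1 Introduction

Training data is often spread over parties that cannot pool it. In *horizontal* federated learning, the parties hold different samples and exchange model parameters. In *vertical* federated learning, they hold different features of the same samples and exchange per-sample embeddings.

Das, Castiglia, Wang and Patterson [1] study a network with both kinds of partition. Each silo owns some of the features and consists of a hub and many clients, among which its samples are divided. Their algorithm, Tiered Decentralized Coordinate Descent (TDCD), takes several local steps between exchanges in order to save communication, and they prove that it converges. This leaves open how much communication the network requires, and how much of it local computation can remove.

The answer depends on something that has no counterpart in a single-tier network. Consider the bank and the insurer of [1]. The customers of one bank branch may all use the same insurance office, or they may be scattered over thousands of offices. In the second case, the branch needs embeddings from thousands of clients, and it seems that each of them must first receive the current model. A protocol might try to avoid this expense. A client with many samples could learn a good model on its own, or work from a sketch of the model, or send a sketch of its data. We prove that, in the worst case over data distributions, no such method saves more than logarithmic factors.

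The contributions of this paper are as follows.

1. We determine the minimax excess risk for every budget and every assignment of samples to clients, in terms of an overlap function of the assignment (Theorem 1).
2. We show that overlaps between pairs of silos govern least squares, while overlaps among all silos govern logistic regression and every other non-quadratic loss.
3. We give an algorithm that attains the rate in logarithmically many rounds, without local steps.
4. We extend the lower bound to well-specified Gaussian regression (Theorem 2). We also show that random assignment is, up to logarithms, the most expensive assignment, and that it can make training as costly as uploading raw records (Section 5).

### 1.1 Related Work

Local steps for vertical learning were analyzed by Liu et al. [2]. Algorithms for data partitioned in both directions appear in [1, 3, 4, 5, 6]. These papers analyze particular methods. We know of no earlier lower bound that depends on how the clients of different silos overlap.

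Lower bounds for all protocols are well developed for horizontal partitions [7, 8, 9]. For vertical partitions, Hadar et al. [10] determine the cost of estimating a correlation, and Rahmani et al. [11] treat covariance matrices. Chen and Zhang [12] determine the bit cost of feature-distributed sparse regression. Auddy et al. [13] study two-server private regression, and their lower bounds also place the unknown parameter in a cross-covariance. In [10–13], each feature block is held by one party. This corresponds to one client per silo, where overlap plays no role.

Our lower bound builds on Girish, Sinha, Tal and Wu [14]. They analyze two-party protocols through a martingale of conditional means, and add messages that keep the conditional laws concentrated in every direction. We need a bound for many parties in which the fractions of the model known to different clients multiply. We obtain concentration from a partition argument modeled on the density-restoring partitions of [15], and combine the clients by the Rademacher–Menshov dyadic decomposition. The reduction to independent inputs through common randomness follows [10]. Estimating least squares from pairwise complete records is a classical idea [16].

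### 1.2 Paper Outline

Section 2 defines the problem, and Section 3 gives the algorithm. Section 4 states the theorems, and Section 5 evaluates them on specific networks. Section 6 concludes. All proofs are in Appendix A.

## 2 System Model and Problem Formulation

### 2.1 System Architecture and Training Data

There are $N\ge2$ silos and $M\ge2$ independent samples from an unknown law $P$ of $(x_1,\dots,x_N,y)$. Silo $j$ owns $x_j\in\mathbb R^{D_j}$, where $D_j\ge2$, and we put $D=\sum_jD_j$. In silo $j$, a single client $a_j(p)$ holds $x_j$ and $y$ for sample $p$. The *assignment* $(a_j)$ is arbitrary, independent of the data, and known to everyone.

A protocol with budget $B\ge1$ takes at most $B$ steps. In one step, a hub sends one bit to one of its clients and receives one bit in reply. The reply may be any function of the client's data, the bits it has received together with their step numbers, and a public random string.

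The hubs may pool their knowledge for free. Thus the client addressed, the bit sent and the final output $\hat\theta$ may be any functions of all earlier bits and the random string. Our algorithm stays within its budget even when hub-to-hub bits are charged.

### 2.2 Model Formulation and Loss Function

We use the additive form of [1] with linear embeddings $\Phi_j=\theta_j^\top x_j$. The objective is

$$\mathcal L(\theta)=\mathbb E\big[\psi(\theta^\top x)-y\,\theta^\top x\big],\qquad \theta^\top x=\Phi_1+\dots+\Phi_N .$$

Least squares has $\psi(t)=t^2/2$. Logistic regression with labels $\pm1$ has $\psi(t)=\log(2\cosh t)$. The *order* of the loss is

$$\kappa=\begin{cases}2&\text{if $\psi$ is quadratic,}\\ N&\text{otherwise.}\end{cases}$$

Let $\mathcal J$ be the family of all sets of $\kappa$ silos, and let $D_J=\sum_{j\in J}D_j$.

A *$B$-cohort* for $J\in\mathcal J$ consists of at most $\lceil B/D_j\rceil$ clients from each silo $j\in J$. It *covers* sample $p$ if it contains $a_j(p)$ for every $j\in J$. The *overlap function* $n_J(B)$ is the largest number of samples covered by a $B$-cohort. Splitting a cohort into $\lambda$ groups in each silo shows that

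$$n_J(\lambda B)\le\lambda^\kappa n_J(B)\qquad\text{for integers }\lambda\ge1.\tag{1}$$

Throughout, $q=\log(MD)>2$. The positive constants $c,C,C_1,\dots$ depend only on $N$ and $\psi$, and $c,C$ may change from line to line.

## 3 Proposed Algorithm

Algorithm 1 uses the exchange pattern of TDCD with one gradient step per round. It draws its mini-batches from cohorts of largest overlap and contacts no other clients.

| Notation | Meaning |
|---|---|
| $R=\lceil C_1q\rceil$ | Number of rounds |
| $B'=B/\lceil C_2q^2\rceil$ | Budget that defines the cohorts |
| $b_J=\lfloor\min\{B',n_J(B')\}/(\lvert\mathcal J\rvert R)\rfloor$ | Mini-batch size for $J$ |
| $\zeta_J^t$ | Mini-batch for $J$ in round $t$ |
| $\Lambda=(MD)^4$ | Rounding scale |

Every transmitted number is clipped to $[-\Lambda,\Lambda]$ and rounded toward zero to a multiple of $1/\Lambda$. The residual of a sample is

$$r_{J,j}=\begin{cases}\psi'(\Phi_l)+\dfrac{\psi'(\Phi_j)-y}{N-1}&\text{if $\psi$ is quadratic and }J=\{j,l\},\\[2mm] \psi'(\Phi_1+\dots+\Phi_N)-y&\text{otherwise.}\end{cases}$$

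In both cases,

$$\nabla_{\theta_j}\mathcal L=\sum_{J\ni j}\mathbb E[r_{J,j}\,x_j].\tag{2}$$

**Algorithm 1 (Cohort Gradient Descent).**

1. If $b_J<D_J$ for some $J$, output $0$.
2. For each $J$, fix a $B'$-cohort that covers $n_J(B')$ samples. From these samples choose batches $\zeta^0_J,\dots,\zeta^{R-1}_J$ of size $b_J$, with all $|\mathcal J|R$ batches disjoint.
3. Set $\theta^0=0$. For $t=0,\dots,R-1$:
   - For each $J$ and $j\in J$, hub $j$ sends $\theta^t_j$ to its clients in the cohort.
   - These clients compute the embeddings of their samples in $\zeta_J^t$. The hubs forward each embedding to the other cohort members that hold the same sample.
   - Each of these clients returns the sum of $r_{J,j}x_j$ over its samples in $\zeta_J^t$.
   - Hub $j$ divides each sum by the corresponding $b_J$ and adds the results to obtain $g_j^t$.
   - The hubs set $\theta^{t+1}$ to the projection of $\theta^t-g^t/100$ onto $\{\theta:\|\theta_j\|\le1\text{ for all }j\}$. Each hub projects its own block.
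4. Output $\theta^R$.

The batches in step 2 exist. Choose them in increasing order of $b_J$. When $J$ is reached, at most $(|\mathcal J|-1)Rb_J$ of its covered samples have been used.

*Remark 1.* Finding the best cohort is a densest-subhypergraph problem. It depends only on the assignment, so it is solved once and needs no communication. We make no claim about its computational cost.

## 4 Convergence Analysis

**Assumption 1.** The function $\psi$ is twice continuously differentiable, with $\psi'(0)=0$ and $0<\psi''\le1$.

**Assumption 2.** We have $\mathbb E\,xx^\top\succeq I/10$. The label $y$, and $w^\top x$ for every unit vector $w$, have $L^8$ norm at most $10$.

**Assumption 3.** The objective has a minimizer $\theta^*$ with $\|\theta^*\|\le1$.

Fix $\psi$ and an assignment. Define

$$\mathcal E(B)=\inf_{\text{protocols}}\ \sup_P\ \mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\theta^*)\big],\qquad \rho(B)=\max_{J\in\mathcal J}\frac{D_J}{\min\{B,\ n_J(B)\}} .$$

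The infimum is over protocols with budget $B$, and the supremum is over laws satisfying Assumptions 2 and 3.

**Theorem 1.** *Under Assumption 1, for every assignment and every $B\ge1$,*

$$q^{-C}\min\{1,\rho(B)\}\ \le\ \mathcal E(B)\ \le\ q^{C}\min\{1,\rho(B)\}.$$

*Algorithm 1 attains the upper bound. The lower bound holds even for labels $\pm1$.*

The network therefore behaves like a centralized learner with $\min\{B,n_J(B)\}$ samples. The first term allows one embedding per sample. The second counts a sample only when every client that holds it within $J$ can be sent a whole model block.

For least squares, the obstruction is already present in the standard Gaussian model.

**Theorem 2.** *Let $\psi(t)=t^2/2$, and restrict the supremum to centered jointly Gaussian $(x,y)$. For every assignment and every $B\ge1$, the minimax excess risk is at least $c\min\{1,q^{-C}\rho(B)\}$.*

The idea of the lower bounds is the following. In the hard instances, $\theta^*$ depends on a correlation among $\kappa$ silos. In all but one of these silos, the correlation involves a direction that cannot be seen in the silo's own data. A client that exchanges $k$ bits with its hub recovers only about a fraction $k/D_j$ of its part of the signal. These fractions multiply over the clients that hold a sample. The total information is then bounded by a multilinear function of the fractions, which is largest when they all equal zero or one. Such a choice is a cohort.

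*Remark 2.* The lower bounds cover TDCD with any number of local steps, any compression scheme and any adaptive client selection. Since Algorithm 1 uses one step per round, local steps improve the minimax bit cost by at most logarithmic factors.

*Remark 3.* Each hub–client link is charged separately, in both directions. The lower bounds do not apply if a hub can multicast to all its clients for the price of one message.

## 5 Results for Specific Networks

Let every silo have $d$ features and $K$ clients, each holding $M/K$ samples. Let $B^*(\varepsilon)$ be the least budget with $\mathcal E(B)\le\varepsilon$. We write $\approx$ for equality up to a factor $q^C$.

An assignment is *aligned* if all silos partition the samples in the same way. It is *random* if each silo independently permutes the samples and cuts the list into $K$ blocks. Random permutation is the rule used in the experiments of [1].

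**Corollary 1.** *Let $q^Cd/M\le\varepsilon\le q^{-C}$, with $C$ sufficiently large. For an aligned assignment with $M/K\ge d$, we have $B^*(\varepsilon)\approx d/\varepsilon$. For a random assignment, with probability at least $1-1/M$,*

$$B^*(\varepsilon)\approx\frac d\varepsilon+d\cdot\min\Big\{\frac d\varepsilon,\ K\Big(\frac{d}{\varepsilon M}\Big)^{1/\kappa}\Big\}.$$

*Up to a factor $q^C$, no assignment costs more.*

The target accuracy requires a fraction $f=d/(\varepsilon M)$ of the data. Under random assignment, the protocol pays for sending the model either to a fraction $f^{1/\kappa}$ of the clients or to one client per sample used. For a non-quadratic loss, the number of silos therefore enters the exponent.

**The two partitions together.** Take Gaussian least squares with $N=2$, $K=d^3$, $M=d^5$ and a small constant $\varepsilon$. Each client holds $d^2$ samples.

| Partition | Bits |
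|---|---|
| Horizontal only (one client fits the model and uploads it) | $\tilde O(d)$ |
| Vertical only | $\tilde\Theta(d)$ |
| Both, aligned | $\tilde\Theta(d)$ |
| Both, random | $\tilde\Theta(d^2)$ |

The lower bounds at constant $\varepsilon$ follow from Theorem 2 and the overlap estimates of Appendix A.4. The last entry is also the cost of uploading $\tilde O(d)$ raw records.

**The effect of the loss.** Take $N=3$, $K=d^3$, $M=d^7$, a random assignment and $\varepsilon=q^{-C}$. On this network, least squares costs $\tilde\Theta(d)$ bits and logistic regression costs $\tilde\Theta(d^2)$ bits.

## 6 Conclusion

We have characterized the trade-off between bits and accuracy for generalized linear models in two-tier networks. It is governed by the overlap between the clients of different silos, and an optimal protocol selects clients by this overlap. Our logarithmic factors have exponents that depend on $N$. The sharp dependence on a growing number of silos remains open, as do the corresponding questions for ill-conditioned problems and nonlinear embeddings.

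## A Proof of the Theorems and Supporting Lemmas

Vectors and matrices carry the Euclidean (Frobenius) norm, and $\|\cdot\|_r$ is the $L^r$ norm. We use three published results.

- **Burkholder's inequality** [17]. For martingale differences $\Delta_i$ in a Hilbert space and $r\ge2$, the $L^r$ norms of $\|\sum_i\Delta_i\|$ and $(\sum_i\|\Delta_i\|^2)^{1/2}$ differ by a factor of at most $r-1$.
- **Lyapunov's theorem** [18]. The range of a finite $\mathbb R^n$-valued measure is compact.
- **The van Trees inequality** [19]. Let $v\in[-h,h]^d$ have independent coordinates with density $h^{-1}\cos^2(\pi v_i/2h)$. Suppose the likelihood is positive and continuously differentiable in $v$, and its Fisher information has trace at most $F$. The scalar inequality in each coordinate, followed by Cauchy–Schwarz, gives for every estimator

$$\mathbb E\|\hat v-v\|^2\ge\frac{d^2}{F+\pi^2d/h^2}.\tag{3}$$

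For nonnegative random variables, we write $X\prec Y$ if $X\le ZY$ almost surely for some $Z\ge0$ with $\|Z\|_r\le r^C$ for all $r\ge q$. The following rules are used throughout.

- The relation is transitive and is preserved by products, by Hölder's inequality.
- One $Z$ serves for any $(MD)^C$ relations with a common exponent, because $\|\max_{i\le n}Z_i\|_r\le n^{1/r}\max_i\|Z_i\|_r$. We may therefore sum such relations, or substitute a random index.
- For deterministic $Y$, the relation $\|X\|^2\prec Y$ passes to conditional expectations of $X$ and implies $\mathbb E\|X\|^2\le q^CY$.
- For deterministic $Y$ and martingale differences $\Delta_i$, the relations $\|\sum\Delta_i\|^2\prec Y$ and $\sum\|\Delta_i\|^2\prec Y$ are equivalent, by Burkholder's inequality.

For a sequence $X$ and an integer interval $I=(s,t]$, put $\delta_IX=X(t)-X(s)$. If $T$ is a power of two and $X(0)=0$, then for any bilinear product,

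$$\sum_{t=1}^TX(t-1)\cdot\big(Y(t)-Y(t-1)\big)=\sum_{(I,I')}\delta_IX\cdot\delta_{I'}Y.\tag{4}$$

Here $(I,I')$ ranges over the left and right halves of the dyadic subintervals of $(0,T]$. The identity holds because any two distinct times are separated by exactly one such pair. Pairs of equal length form a *level*, and there are $\log_2T$ levels.

### A.1 Proof of Supporting Lemmas

The first lemma refines a sequence of observations so that every conditional law is sub-Gaussian, while the conditional mean stays small.

**Lemma 1.** *Let the random vector $G$ satisfy $\mathbb Ee^{\langle w,G\rangle}\le e^{\|w\|^2/2}$ for all $w$. Let $\sigma_1,\dots,\sigma_T$ be random variables on the same space, each with at most $A$ values. There are integer labels $\nu_i$, each a function of $(G,\sigma_1,\dots,\sigma_i)$, with the following properties. Let $\mathcal A_i$ be generated by $\sigma_1,\nu_1,\dots,\sigma_i,\nu_i$, and let $\bar G_i=\mathbb E[G\mid\mathcal A_i]$. Then:*

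*(a) $\Pr(\langle w,G-\bar G_i\rangle\ge s\mid\mathcal A_i)\le e^{1-s^2/4}$ for all $i\ge0$, unit vectors $w$ and $s\ge0$.*

*(b) $\big\|\max_{i\le k}\|\bar G_i\|^2\big\|_r\le4k(1+\log A+r)$ for all $k\le T$ and $r\ge1$.*

*Proof.* For an event $S$ of positive probability, put

$$m_S=\mathbb E[G\mid S],\qquad V(S)=\|m_S\|^2-4\log(1/\Pr S).$$

Jensen's inequality with $w=m_S$ gives $\|m_S\|^2\le2\log(1/\Pr S)$. Hence

$$V(S)\le-2\log(1/\Pr S)\le-\|m_S\|^2.\tag{5}$$

A *slice* of an event $E$ is an event $E\cap\{G\in H\}$ with $H$ Borel. If $\Pr E>0$, then some slice $S$ maximizes $V$. Indeed, the pairs $(\Pr S,\mathbb E[G1_S])$ form a compact set by Lyapunov's theorem, and (5) excludes slices of small probability. Since $V(S)\ge V(E)$, inequality (5) also gives $\Pr S\ge(\Pr E)^2$. Remove $S$ and repeat on the remainder. The resulting pieces exhaust $E$ up to a null set.

Apply this procedure to each intersection of an atom of $\mathcal A_{i-1}$ with a value of $\sigma_i$, and let $\nu_i$ be the index of the piece. Every atom $S$ of $\mathcal A_i$ then maximizes $V$ among its own slices. This also holds for $i=0$, where $m_S=0$ and $V(S)=0$.

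Let $S'$ be a slice of an atom $S$, with relative probability $\beta>0$, and put $\Delta=m_{S'}-m_S$. Maximality gives

$$\|\Delta\|^2+2\langle m_S,\Delta\rangle\le4\log(1/\beta).\tag{6}$$

If $\beta<1$, apply (6) to $S\setminus S'$, whose mean is shifted by $-\beta\Delta/(1-\beta)$. Since $\log\frac1{1-\beta}\le\frac\beta{1-\beta}$, we get $\langle m_S,\Delta\rangle\ge-2$. This holds for every slice, so

$$\langle m_S,G-m_S\rangle\ge-2\quad\text{almost surely on }S.\tag{7}$$

Now (6) gives $\|\Delta\|^2\le4+4\log(1/\beta)$. Taking $S'=S\cap\{\langle w,G-m_S\rangle\ge s\}$ proves (a).

For (b), let $S_i$ be the atom of $\mathcal A_i$ that contains the outcome. Let $E_i\subseteq S_{i-1}$ be the remainder from which $S_i$ was removed, and put $\beta_i=\Pr E_i/\Pr S_{i-1}$. By (7), $\|m_{E_i}\|^2\ge\|m_{S_{i-1}}\|^2-4$. Therefore

$$V(S_i)\ge V(E_i)\ge V(S_{i-1})-4-4\log(1/\beta_i).$$

By (5), $\max_{i\le k}\|\bar G_i\|^2\le4\sum_{i\le k}(1+\log(1/\beta_i))$. Given $S_{i-1}$ and the value of $\sigma_i$, the remainders are nested, so $\Pr(\beta_i\le t)\le At$. Thus $\|\log(1/\beta_i)\|_r\le\log A+r$, which proves (b). ∎

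**An auxiliary problem.** Fix $J$ and relabel the silos so that $J=\{1,\dots,\kappa\}$. Put $d_j=D_j$ for $j<\kappa$ and $d_\kappa=D_\kappa-1$. Fix any subset of the samples.

For each such sample $p$ and each $j\in J$, client $a_j(p)$ holds a standard Gaussian vector $G_{j,p}\in\mathbb R^{d_j}$. The vectors of client $a$ form the rows of a matrix $G_a$. Let $u=(u_1,\dots,u_{\kappa-1})$, with $u_j$ uniform on $\{\pm d_j^{-1/2}\}^{d_j}$. All these vectors are independent.

A deterministic protocol with budget $B$ is run on these inputs and produces a transcript $\Pi$. The hubs and the clients of silo $\kappa$ may use $u$. The other clients may not. We will bound how much $(u,\Pi)$ reveals about

$$\Xi=\sum_p\Big(\prod_{j<\kappa}u_j^\top G_{j,p}\Big)G_{\kappa,p}.$$

Assume for now that $B\le MD$. Pad the protocol with idle steps to a length $T\le2B$ that is a power of two. Let $k_a$ be the random number of steps that address client $a$. Let $\sigma_{a,i}$ record the time, the bit sent and the reply in the $i$th such step, with $\sigma_{a,i}=\perp$ if there is none. This variable has at most $4T+1$ values.

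Apply Lemma 1 to $G_a$ and $(\sigma_{a,i})_i$ to obtain labels $\nu_{a,i}$. In silo $\kappa$, do this conditionally on each value of $u$. The labels are used only in the analysis. Let $\mathcal F_t$ be generated by $u$, the first $t$ steps and the labels of those steps. Put $\bar G_a(t)=\mathbb E[G_a\mid\mathcal F_t]$.

An atom of $\mathcal F_t$ fixes $u$ and requires $G_a\in H_a$ for each $a$. Here $H_a$ is the set of inputs that give the recorded replies and labels on the recorded requests. The event that link $a$ alone has its recorded history is $\{G_a\in H_a\}$ intersected with an event determined by $u$ and the other inputs. (In silo $\kappa$, this is understood with $u$ fixed.)

It follows that, given $\mathcal F_t$, the matrices $G_a$ are independent and each has a conditional law from Lemma 1. Moreover, $\bar G_a(t)$ changes only when $a$ is addressed. By Lemma 1(a) and the contraction of $L^r$ norms under conditional expectation,

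$$|\langle W,\bar G_a(\tau')-\bar G_a(\tau)\rangle|\prec\|W\|\tag{8}$$

for all stopping times $\tau\le\tau'$ and every $\mathcal F_\tau$-measurable matrix $W$.

For a client $a$ of silo $j$, define

$$\gamma_a(t)=\begin{cases}\bar G_a(t)u_j&j<\kappa,\\ \bar G_a(t)&j=\kappa,\end{cases}\qquad\omega_j(k)=\begin{cases}\min\{1,k/d_j\}&j<\kappa,\\ \min\{d_\kappa,k\}&j=\kappa.\end{cases}$$

Each $\gamma_a$ is a martingale that starts at zero. Let $\gamma_a^k$ be this martingale stopped at the $k$th step that addresses $a$.

**Lemma 2.** *Let $a$ be a client of silo $j$, let $k\le T$ be a power of two, and let $s\le t$. For every $\mathcal F_s$-measurable vector $w$ indexed by the samples of $a$,*

$$\big\|w^\top\big(\gamma_a^k(t)-\gamma_a^k(s)\big)\big\|^2\prec\omega_j(k)\,\|w\|^2.$$

*Proof.* By scaling, it suffices to prove the bound $\omega_j(k)$ when $\|w\|\le1$. By taking conditional expectations, we may assume $t=T$.

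Let $t_i$ be the time of the $i$th step that addresses $a$, with $t_0=0$ and with $t_i=T$ if there is none. Put $\tau_i=\max\{t_i,s\}$ and

$$\Delta_i=\bar G_a(\tau_i)-\bar G_a(\tau_{i-1}),\qquad1\le i\le k.$$

These are martingale differences for $(\mathcal F_{\tau_i})$. We must bound $w^\top\sum_i\Delta_i$ if $j=\kappa$, and $w^\top\sum_i\Delta_iu_j$ otherwise. Lemma 1(b) and Burkholder's inequality give

$$\Big\|\sum_i\Delta_i\Big\|^2\prec k,\qquad\sum_i\|\Delta_i\|^2\prec k.\tag{9}$$

For $j=\kappa$, the bound $k$ follows from (9), and the bound $d_\kappa$ follows from (8) applied to each column. For $j<\kappa$, the bound $1$ follows from (8) with $W=wu_j^\top$. It remains to prove the bound $k/d_j$ for $j<\kappa$.

Apply Lemma 1 again, now to $\sqrt{d_j}\,u_j$ and the same variables $(\sigma_{a,i})_i$. Let $\nu_i'$ be the new labels, and let $\bar u_i$ be the conditional mean of $u_j$ given $(\sigma_{a,l},\nu'_l)_{l\le i}$. Then $(\bar u_i)$ is a martingale in its own filtration, with $\bar u_0=0$ and $\|\bar u_k\|^2\prec k/d_j$. Since $\bar u_i$ is a function of $u$ and $(\sigma_{a,l})_{l\le i}$, it is $\mathcal F_{\tau_i}$-measurable. Write

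$$\sum_iw^\top\Delta_iu_j=\sum_iw^\top\Delta_i(u_j-\bar u_{i-1})+\sum_iw^\top\Delta_i\bar u_{i-1}.\tag{10}$$

*First sum.* Condition on a value of $(\sigma_{a,l},\nu_l')_{l<i}$ that contains no $\perp$. For other values, $\Delta_i=0$. By the product form of link histories, $G_a$ and $u_j$ are independent under this conditioning.

The matrix $\Delta_i$ is either zero or one of at most $2T$ matrices determined by $G_a$, one for each possible time and bit of the next request. For each such matrix $\Delta$, Lemma 1(a) applied row by row gives $\|\Delta(u_j-\bar u_{i-1})\|^2\prec\|\Delta\|^2/d_j$. Taking the maximum over requests and over $i$, and using (9), we obtain

$$\sum_i|w^\top\Delta_i(u_j-\bar u_{i-1})|^2\prec\sum_i\|\Delta_i\|^2/d_j\prec k/d_j .$$

The terms of the first sum in (10) are martingale differences, so its square is $\prec k/d_j$.

*Second sum.* By (4), it equals

$$\sum_{(I,I')}w^\top\Big(\sum_{i\in I'}\Delta_i\Big)\delta_I\bar u .$$

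Within one level, these terms are martingale differences. By (8) with $W=w(\delta_I\bar u)^\top$, each has absolute value $\prec\|\delta_I\bar u\|$. Burkholder's inequality for $\bar u$ gives $\sum_I\|\delta_I\bar u\|^2\prec k/d_j$ within the level. Hence the square of each level's sum is $\prec k/d_j$. There are $O(q)$ levels, which completes the proof. ∎

**Lemma 3.** *For every $B\ge1$ and every protocol in the auxiliary problem,*

$$\mathbb E\big\|\mathbb E[\Xi\mid u,\Pi]\big\|^2\le q^Cd_\kappa\min\{B,n_J(B)\}.$$

*Proof.* If $B>MD$, the minimum equals $M$, and $\mathbb E\|\Xi\|^2\le Md_\kappa$ suffices. Otherwise, use the construction above. By Jensen's inequality, it is enough to bound $\mathbb E[\Xi\mid\mathcal F_T]$.

Let $\gamma_{j,p}$ be row $p$ of $\gamma_{a_j(p)}$. It is a scalar for $j<\kappa$ and a vector for $j=\kappa$. Put $\Gamma_{j,p}=\prod_{l\ne j}\gamma_{l,p}$. At most one factor changes in any step, so $\Gamma_{j,p}$ is a martingale that starts at zero. Conditional independence and (4) give

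$$\mathbb E[\Xi\mid\mathcal F_T]=\sum_p\prod_j\gamma_{j,p}(T)=\sum_j\sum_{(I,I')}\ \sum_{a\text{ in silo }j}X_{I,a},$$

where

$$X_{I,a}=\sum_{p:\,a_j(p)=a}\delta_I\Gamma_{j,p}\ \delta_{I'}\gamma_{j,p}.$$

There are $O(q)$ choices of a silo $j$ and a level, so we fix one. Each $X_{I,a}$ is a sum, over $t\in I'$, of martingale differences that vanish unless step $t$ addresses $a$. The $X_{I,a}$ are therefore orthogonal in $L^2$, and it suffices to bound the expectation of $\sum_{I,a}\|X_{I,a}\|^2$.

Apply Lemma 2 with weights $(\delta_I\Gamma_{j,p})_p$, one coordinate at a time when $j<\kappa$. Then substitute for $k$ the least power of two that is at least $k_a$. Clients with $k_a=0$ contribute nothing. This gives

$$\|X_{I,a}\|^2\prec\omega_j(k_a)\sum_{p:\,a_j(p)=a}\|\delta_I\Gamma_{j,p}\|^2.\tag{11}$$

We bound the right side in two ways.

*The bound by $B$.* Take $l=\kappa$ if $j<\kappa$, and $l=1$ otherwise. Apart from $\gamma_{l,p}(T)$, all factors of $\Gamma_{j,p}(T)$ are scalars of absolute value $\prec1$. Lemma 1(b) then gives

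$$\sum_p\|\Gamma_{j,p}(T)\|^2\prec\sum_{a\text{ in silo }l}\|\bar G_a(T)\|^2\prec\sum_ak_a\le T.$$

Burkholder's inequality for the vector $(\Gamma_{j,p})_p$ yields $\sum_{I,p}\|\delta_I\Gamma_{j,p}\|^2\prec T$. Since $\omega_j\le d_\kappa$, we obtain $\sum_{I,a}\|X_{I,a}\|^2\prec d_\kappa B$.

*The bound by $n_J(B)$.* Fix $p$ and powers of two $k^{(l)}$ for $l\ne j$. Stop each factor $\gamma_{l,p}$ of $\Gamma_{j,p}$ at the $k^{(l)}$th step of its client. The product is still a martingale. By Lemma 2, its final squared norm is $\prec\prod_{l\ne j}\omega_l(k^{(l)})$. Apply Burkholder's inequality, and substitute the random powers of two as before:

$$\sum_I\|\delta_I\Gamma_{j,p}\|^2\prec\prod_{l\ne j}\omega_l(k_{a_l(p)}).$$

For a client $a$ of silo $l$, put $\alpha_a=\min\{1,k_a/d_l\}$. Then (11) gives

$$\sum_{I,a}\|X_{I,a}\|^2\prec d_\kappa\sum_p\prod_{l\in J}\alpha_{a_l(p)}.$$

In silo $l$, the weights satisfy $0\le\alpha_a\le1$ and $\sum_a\alpha_a\le\lceil4B/D_l\rceil$. This polytope has only $0/1$ vertices, and the last sum is linear in the weights of each silo. Its maximum is therefore attained at a $4B$-cohort. By (1), it is at most $4^\kappa n_J(B)$. ∎

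### A.2 Proof of Theorem 1

Assumptions 1 and 2 imply

$$\nabla^2\mathcal L\preceq100I\ \text{ everywhere},\qquad\nabla^2\mathcal L(\theta)\succeq cI\ \text{ for }\|\theta\|\le\sqrt N.\tag{12}$$

For the second claim, let $w$ be a unit vector. Cauchy–Schwarz and Chebyshev give $\mathbb E[(w^\top x)^2;|\theta^\top x|>s]\le1000\sqrt N/s$. For a large constant $s$, this is at most $1/20$, and $\psi''$ has a positive minimum on $[-s,s]$.

#### Upper bound

By (1), $\min\{B',n_J(B')\}\ge q^{-C}D_J/\rho(B)$. If the algorithm stops in step 1, then $\rho(B)\ge q^{-C}$. Its excess risk is at most $50$, and the claim follows. Otherwise,

$$D_J\le b_J\le B',\qquad D_J/b_J\le q^C\rho(B).$$

For each $J$ and $j\in J$, one round moves at most $2D_j\lceil B'/D_j\rceil\le4B'$ model and gradient coordinates. It also moves $O(b_J)$ embeddings, counting those sent between hubs. Each number takes $O(q)$ bits. The total is $O(qRB')$, which is at most $B$ when $C_2$ is large relative to $C_1$.

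The batches of round $t$ are independent of $\theta^t$. Without rounding in that round, $g^t$ would be conditionally unbiased by (2), with variance at most $C\sum_JD_J/b_J$.

Rounding never increases the magnitude of a number $z$, and changes it by at most $(1+z^2)/\Lambda$. Rounding the model and the embeddings therefore changes each residual by $O(\sqrt D/\Lambda)$ in $L^4$. Each coordinate of a client's sum has $L^4$ norm $O(M)$, so rounding it adds $O(M^2/\Lambda)$ in $L^2$. There are $O(M)$ nonzero sums. The total effect on $g^t$ is thus $O(\sqrt D(\sqrt D+M^3)/\Lambda)=O(1/M)$ in $L^2$. Note also that $\rho(B)\ge1/M$.

Put $e_t=(\mathbb E\|\theta^t-\theta^*\|^2)^{1/2}$. The projection set contains $\theta^*$ and lies in the ball of radius $\sqrt N$. By (12),

$$e_{t+1}\le(1-c)e_t+\big(q^C\rho(B)\big)^{1/2}.$$

For $C_1$ large, this gives $e_R^2\le q^C\rho(B)$. Also $e_R^2\le4N$. The excess risk is at most $50e_R^2$, which proves the upper bound.

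#### Lower bound

Fix $J\in\mathcal J$. Relabel so that $J=\{1,\dots,\kappa\}$ and $D_\kappa$ is the largest dimension in $J$. Then $d_\kappa\ge D_J/(2\kappa)$. Write $x_\kappa=(z_0,z)$ with $z\in\mathbb R^{d_\kappa}$. Draw $u$ as in the auxiliary problem, and put

$$\xi_j=u_j^\top x_j,\qquad\xi=\frac{\xi_1+\dots+\xi_{\kappa-1}}{\sqrt{\kappa-1}},\qquad n^*=\min\{B,n_J(B)\}.$$

**Step 1: an interaction of order $\kappa$.** Let $g$ be standard normal, and put $f(\mu)=\mathbb E\,\psi'((\mu+\sqrt2g)/5)$. This function is real analytic and Lipschitz. We claim that $f^{(\kappa-1)}(\mu)\ne0$ for some $\mu\in[0,1]$.

For $\kappa=2$, this holds because $f'>0$. For $\kappa>2$, failure would make $f$ a Lipschitz polynomial, hence affine. Gaussian convolution preserves affine functions and is injective on continuous functions of linear growth. So $\psi'$ would be affine, contradicting $\kappa>2$.

Fix such a $\mu$. For independent standard normals $g,\xi_1,\dots,\xi_{\kappa-1}$, Gaussian integration by parts gives

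$$f_0:=\mathbb E\Big[\xi_1\cdots\xi_{\kappa-1}\,\psi'\Big(\frac{g+\mu+\xi}5\Big)\Big]=\frac{f^{(\kappa-1)}(\mu)}{(\kappa-1)^{(\kappa-1)/2}}\ne0.\tag{13}$$

**Step 2: a base law.** Under $P_u$, let $g$, $z$ and all $x_j$ with $j\ne\kappa$ be independent standard Gaussians. Let $s$ be an independent uniform sign, and set

$$z_0=g+\mu+(s-1)\xi .$$

Let $\theta^\circ$ have blocks $u_j/(5\sqrt{\kappa-1})$ for $j<\kappa$, weight $1/5$ on $z_0$, and zeros elsewhere. Then $\|\theta^\circ\|<0.3$ and $\theta^{\circ\top}x=(g+\mu+s\xi)/5$.

Put $\lambda_0=\mathbb E[\psi'(\theta^{\circ\top}x)z_0]$. It does not depend on $u$, and Cauchy–Schwarz gives $|\lambda_0|\le2\sqrt3/5<\sqrt{2/\pi}$. Draw $y\in\{\pm1\}$, depending only on $g$, with

$$\mathbb E[y\mid g]=\lambda_0\sqrt{\pi/2}\ \mathrm{sign}(g).$$

The gradient $\mathbb E[(\psi'(\theta^{\circ\top}x)-y)x]$ vanishes under $P_u$. Its $z_0$ coordinate vanishes because $\mathbb E[yz_0]=\lambda_0$. Its blocks $j<\kappa$ vanish because negating $s,x_1,\dots,x_{\kappa-1}$ preserves the law and leaves $s\xi$ unchanged. The remaining coordinates vanish by independence.

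**Step 3: a perturbation.** Let $\chi$ be a smooth odd function with $|\chi|\le1/2$, $0\le\chi'\le1$, and $\chi(h)=h$ for $|h|\le1/4$. For $v\in[-d_\kappa^{-1/2},d_\kappa^{-1/2}]^{d_\kappa}$, define

$$h_v=\epsilon_0\,\xi_1\cdots\xi_{\kappa-1}\,v^\top z,\qquad\frac{dP_{u,v}}{dP_u}=1+1_{\{s=1\}}\chi(h_v),\qquad\epsilon_0=\tfrac14(C_3q)^{-\kappa/2},$$

where $C_3$ is a sufficiently large constant. Since $\chi(h_v)$ is odd in $z$, this defines a probability law, and the joint law of the variables other than $z$ is unchanged.

Let $P^+$ be $P_u$ conditioned on $s=1$. It does not depend on $u$. Gaussian tails give

$$P^+(|h_v|>1/4)\le\pi_0:=2\kappa(MD)^{-C_3/2}.$$

The density ratio lies in $[1/2,3/2]$, so $P_{u,v}\ge P^+/4$ and $\mathbb E\,xx^\top\succeq I/4$. Under $P_u$ and given $s$, a unit linear form in $x$ is Gaussian, with mean at most $1$ in absolute value and standard deviation at most $3$. Its $L^8$ norm under $P_{u,v}$ is therefore below $7$. Thus Assumption 2 holds.

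Let $\mathcal L_v$ be the objective under $P_{u,v}$. By Step 2 and Cauchy–Schwarz, $\|\nabla\mathcal L_v(\theta^\circ)\|\le C\epsilon_0$. By (12), the minimizer $\theta_v$ over the unit ball satisfies

$$\|\theta_v-\theta^\circ\|\le C\epsilon_0\le0.2 .$$

It is interior, hence a global minimizer, and Assumption 3 holds.

**Step 4: training determines $v$.** For $v'\ne v$, let $e=(v'-v)/\|v'-v\|$, placed in the $z$ block. Then

$$e^\top(\nabla\mathcal L_{v'}-\nabla\mathcal L_v)(\theta_v)=\tfrac12\mathbb E_{P^+}\big[(\chi(h_{v'})-\chi(h_v))(\psi'(\theta_v^\top x)-y)\,e^\top z\big].$$

Replacing $\chi$ by the identity changes this by $O(\epsilon_0\|v'-v\|\sqrt{\pi_0})$. Replacing $\theta_v$ by $\theta^\circ$ then changes it by $O(\epsilon_0^2\|v'-v\|)$. By (13), what remains is $\frac12\epsilon_0f_0\|v'-v\|$, since the term containing $y$ has mean zero.

For $C_3$ large, the errors are at most half of this main term. Since $\nabla\mathcal L_v(\theta_v)=\nabla\mathcal L_{v'}(\theta_{v'})=0$, smoothness gives

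$$\|\theta_{v'}-\theta_v\|\ge c\,\epsilon_0\|v'-v\|.$$

Given $u$ and the output $\hat\theta$, choose $\hat v$ in the cube so that $\theta_{\hat v}$ is nearest to $\hat\theta$. Then $\|\theta_{\hat v}-\theta_v\|\le2\|\hat\theta-\theta_v\|$ and $\|\hat v-v\|\le2$. By (12) and convexity,

$$\mathcal L_v(\hat\theta)-\mathcal L_v(\theta_v)\ge c\min\{1,\|\hat\theta-\theta_v\|^2\}\ge c\,\epsilon_0^2\|\hat v-v\|^2.\tag{14}$$

**Step 5: the transcript reveals little about $v$.** Take as the observation $u$, the random string and $\Pi$. Fix $v$. Since $P_{u,v}\ge P^+/4$, we can generate each sample as follows. With probability $1/4$, *mark* it and draw it from $P^+$. Otherwise, draw it from $(4P_{u,v}-P^+)/3$.

We have $\nabla_vP_{u,v}=\frac12\chi'(h_v)(\nabla_vh_v)P^+$. The score of the observation is therefore the conditional expectation, given the observation, of

$$2\epsilon_0\sum_{p\text{ marked}}\chi'(h_v^{(p)})\,\xi_1^{(p)}\cdots\xi_{\kappa-1}^{(p)}\,z^{(p)}.$$

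Replace $\chi'$ by $1$, and call the result $2\epsilon_0\Xi$. Given $u$, the difference is a sum of independent terms that are odd in $z$. Its second moment is at most $C\epsilon_0^2Md_\kappa\sqrt{\pi_0}\le C\epsilon_0^2d_\kappa$.

Let $\Omega$ consist of the following:

- the random string and the marks;
- $(s,g,y)$ and the features of silos outside $J$, for all samples;
- $x_1,\dots,x_{\kappa-1}$ for the unmarked samples;
- independent uniform variables that generate $z$ for the unmarked samples from the preceding variables and $u$.

The law of $(s,g,y,(x_j)_{j\ne\kappa})$ does not depend on $u$, whether or not a sample is marked. Hence $\Omega$ is independent of $u$.

Given $\Omega$, the vectors $x_1,\dots,x_{\kappa-1},z$ of the marked samples are independent standard Gaussians, independent of $u$. A client of silo $j<\kappa$ can compute its data from its own such vectors. A client of silo $\kappa$ needs only $u$ in addition. The hubs can simulate all other clients. For each value of $\Omega$, we thus have an instance of the auxiliary problem on the marked samples.

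By Jensen's inequality and Lemma 3, the Fisher information has trace at most $\epsilon_0^2q^Cd_\kappa n^*$. By (3) and (14), the excess risk averaged over $u$ and $v$ is at least

$$\frac{c\,\epsilon_0^2\,d_\kappa^2}{\epsilon_0^2q^Cd_\kappa n^*+\pi^2d_\kappa^2}\ge q^{-C}\min\{1,D_J/n^*\}.$$

Maximizing over $J$ completes the proof. ∎

### A.3 Proof of Theorem 2

Fix $J=\{1,2\}$ with $D_2\ge D_1$. Write $x_2=(z_0,z)$ and $u=u_1$, and keep the notation $d_2$ and $n^*$. Let $v\in[-h,h]^{d_2}$ with $h=1/(8\sqrt{d_2})$. Let $(x,y)$ be centered Gaussian with identity covariance, except that

$$\mathbb E[yz_0]=\tfrac18,\qquad\mathbb E[x_1z_0]=\tfrac18u,\qquad\mathbb E[x_1z^\top]=uv^\top .$$

The covariance is within $3/8$ of the identity in operator norm, so Assumptions 2 and 3 hold.

Put $\beta=1/(63-64\|v\|^2)$. The normal equations are solved by the coefficients $-\beta u$ on $x_1$, $(1+\beta)/8$ on $z_0$, and $\beta v$ on $z$. The map $v\mapsto\beta v$ has a symmetric Jacobian that is at least $I/63$. As in Step 4, any output yields an estimator $\hat v$ such that the excess risk is at least $c\|\hat v-v\|^2$.

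Fix $v$, and write

$$x_1=x'+G_1/\sqrt2,\qquad z=z'+G_2/\sqrt2,$$

where $G_1,G_2$ are independent standard Gaussians, independent of the Gaussian vector $(y,x',z_0,z')$. This is possible because the covariance is at least $5I/8$. Moving $v$ to $v+\delta$ is the same as giving $(G_1,G_2)$ the cross-covariance $2u\delta^\top$. The score is therefore the conditional expectation of

$$2\sum_p(u^\top G_{1,p})G_{2,p}=2\Xi .$$

The law of $(y,x')$ does not depend on $u$. Let $\Omega$ contain these variables, the random string, the features of the other silos, and independent noise that generates $(z_0,z')$ from $(y,x',u)$. Given $\Omega$, we again have the auxiliary problem. Lemma 3 bounds the trace of the Fisher information by $q^Cd_2n^*$. Inequality (3) then gives excess risk at least $c\min\{1,q^{-C}D_J/n^*\}$. Maximize over $J$. ∎

### A.4 Proof of Corollary 1

Put $s=\lceil B/d\rceil$. An aligned assignment has $n_J(B)=\min\{M,sM/K\}$. If $M/K\ge d$, then $\rho(B)=\kappa d/\min\{B,M\}$, and Theorem 1 gives the first claim.

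For any assignment, $n_J(B)=M$ when $s\ge K$. For $s\le K$, put $m_s=M(s/K)^\kappa$. Any $s$ samples can be covered, and a uniformly random cohort covers $m_s$ samples on average. Hence $n_J(B)\ge\max\{s,m_s\}$ for every assignment.

Now take a random assignment. Let $X$ be the number of samples covered by a fixed cohort with $s$ clients per silo. Any $i$ given samples are all covered with probability at most $(s/K)^{\kappa i}$. Therefore

$$\mathbb E\,2^X=\sum_i\mathbb E\binom Xi\le e^{m_s},\qquad\Pr\big(X\ge2m_s+(2N+2)s\log_2M\big)\le M^{-(2N+2)s}.$$

There are at most $M^{2Ns}$ choices of $J$ and such a cohort, and $\sum_{s\ge1}M^{-2s}\le1/M$. With probability at least $1-1/M$, we thus have

$$n_J(B)\approx\min\{M,\ s+M(s/K)^\kappa\}\qquad\text{for all }J\text{ and }B.$$

By Theorem 1, in the stated range of $\varepsilon$, it is necessary and sufficient, up to factors $q^C$, that both $B$ and $n_J(B)$ reach $d/\varepsilon$. Solving for $B$ gives the formula. The lower estimate on $n_J$ holds for every assignment, which gives the last claim. ∎

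## References

1. A. Das, T. Castiglia, S. Wang, S. Patterson. Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning. arXiv:2108.08930.
2. Y. Liu et al. A communication efficient collaborative learning framework for distributed features. arXiv:1912.11187.
3. X. Zhang, W. Yin, M. Hong, T. Chen. Hybrid federated learning: algorithms and implementation. arXiv:2012.12420.
4. T. Overman, G. Blum, D. Klabjan. A primal-dual algorithm for hybrid federated learning. arXiv:2210.08106.
5. C. Yu, S. Shen, S. Wang, K. Zhang, H. Zhao. Communication-efficient hybrid federated learning for e-health with horizontal and vertical data partitioning. arXiv:2404.10110.
6. X. Wu, R. Liang, J. Q. Shi. Hybrid federated learning for multimodal fusion under missing modalities and site heterogeneity. arXiv:2611.03032.
7. Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
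8. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
9. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR 21, 2020.
10. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
11. M. R. Rahmani, M. H. Yassaee, M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.
12. Z. Chen, W. Zhang. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.
13. A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
14. U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.
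15. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. SIAM J. Comput. 49, 2020.
16. M. Glasser. Linear regression analysis with missing observations among the independent variables. JASA 59, 1964.
17. D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 1988.
18. P. R. Halmos. The range of a vector measure. Bull. Amer. Math. Soc. 54, 1948.
19. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 1995.
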